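\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Ncal}{\mathcal{N}}

\title{An Exponential Lower Bound for Randomized Graver Augmentation on Budget-Constrained Weighted Total Variation Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang, Leyffer, and Bakenhus proposed a heuristic for budget-constrained integer programs with total variation-like regularization. It samples Graver moves with a randomized simplex method, and they asked whether its number of pivots can be bounded. We show that no subexponential bound holds on their problem class. We construct binary trust-region subproblems on $n$-vertex graphs of bounded degree on which the heuristic makes $2^{\Omega(n)}$ pivots in expectation. A variant with logarithmic degrees forces $2^{\Omega(n/\log^2 n)}$ pivots with probability $0.99$. The heuristic is started from its minimal budget point with its own random initial bases, and all objective coefficients are polynomially bounded integers. The instances use nonuniform weights in both the total variation and the budget, and the graphs are not grids. The bounds hold for every value of the pivoting parameter $p$, with the budget scaled according to $p$.
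\end{abstract}

\section{Introduction}

We study a simplex-based heuristic on the weighted trust-region subproblem
\begin{equation}\label{eq:problem}
\begin{aligned}
\min_{x\in\{0,1\}^{\Vcal}}\quad & J(x):=\sum_{v\in\Vcal}c_vx_v+\sum_{uv\in\Ecal}\alpha_{uv}|x_u-x_v|\\
\text{s.t.}\quad & H(x):=\sum_{v\in\Vcal}\eta_v|x_v-\hat x_v|\le\Delta .
\end{aligned}
\end{equation}
Here $\Gcal=(\Vcal,\Ecal)$ is a simple directed graph on $n$ vertices, the weights $\alpha$ and $\eta$ are positive, and $\hat x\in\{0,1\}^{\Vcal}$ is the \emph{minimal budget point}. Problems of this type arise in integer optimal control \cite{severitt,manns}, and they belong to the class treated by Yang, Leyffer, and Bakenhus \cite{ylb}.

The Graver moves of the problem without the budget raise or lower $x$ on a connected set of vertices \cite{ylb}. To find an improving move that respects the budget, the authors of \cite{ylb} apply the primal simplex method to a linear program for the best step $\xi\in[0,1]^{\Vcal}$, taken either up or down. Each nonbasic variable $z$ that can enter the basis shifts a connected set. Let $r_z$ be its reduced cost and let $\Delta H_z$ be the change in $H$ caused by a unit shift. Their sampler \cite[Algorithm 3]{ylb}, which has a parameter $p\ge0$, is restated as Algorithm~\ref{alg:sampler}. Their heuristic \cite[Algorithm 4]{ylb} alternates up and down calls until both return zero, and then polishes the result.

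\begin{algorithm}[h]
\caption{The Graver sampler of \cite{ylb} at a feasible point $x$}\label{alg:sampler}
\DontPrintSemicolon
Start at $\xi=0$ with every vertex variable nonbasic\;
For each edge, make one of its two variables basic, uniformly and independently\;
\While{some nonbasic $z$ has $r_z<0$ and $H(x)+\Delta H_z\le\Delta$}{
Among these, select $z$ minimizing $r_z/(1+\max\{\Delta H_z,0\})^p$\;
\lIf{the pivot is nondegenerate}{\Return the corresponding move}
Pivot, choosing the exiting variable uniformly among the blocking variables\;
}
\Return $0$\;
\end{algorithm}

We fix two details that \cite{ylb} leaves open. A coordinate that cannot move in the direction of the call is treated as a constant. Ties between entering variables are broken by an arbitrary fixed order.

Section 5 of \cite{ylb} asks whether the number of pivots can be bounded. A polynomial bound is plausible when the data are small integers. The constraint matrix is totally unimodular, and the number of nondegenerate pivots is at most the range of $J$. Our main result rules out such a bound.

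\begin{theorem}\label{thm:main}
Fix $p\ge0$ and run the heuristic from $\hat x$. For all integers $k\ge2$ and $R\ge1$ there are instances of \eqref{eq:problem} of the following two kinds.
\begin{enumerate}
\item[(a)] The graph has $n=\Theta(k)$ vertices and bounded degree, and the expected number of pivots is $2^{\Omega(n)}$.
\item[(b)] The graph has $O(Rk\log^2k)$ vertices and edges and maximum degree $O(\log k)$. With probability at least $1-2^{-R}$, one call of the sampler makes at least $2^k$ consecutive degenerate pivots.
\end{enumerate}
In both cases there is a scale $\sigma$ such that $1/\sigma$ and all entries of $c$, $\alpha$, $\eta/\sigma$, and $\Delta/\sigma$ are integers of absolute value $n^{O(1)}$. For $p=0$ we have $\sigma=1$.
\end{theorem}

On a graph of bounded degree the linear program has only $2^{O(n)}$ bases. Thus (a) matches, up to the constant in the exponent, the trivial bound for any rule that does not cycle. Taking $R=7$ in (b) gives $2^{\Omega(n/\log^2n)}$ pivots with probability $0.99$. Taking $R=k$ shows that polynomially many restarts, each with a polynomial pivot limit, all reach that limit with high probability.

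The construction uses the budget test in Algorithm~\ref{alg:sampler}. We build nested sets $U_0\subset U_1\subset\cdots$, each needing slightly more budget than is available, so that none can be selected alone. Some vertices of $U_{j+1}\setminus U_j$ release budget, and a set containing them can carry $U_j$ to another place in the basis forest. This may leave $U_j$ hanging from a different vertex, which exposes improving subtrees inside it. While processing those, the sampler does the same thing to $U_{j-1}$ several times. For $p>0$ we take $\sigma$ so small that the weighting does not change the order of the reduced costs. The mechanism is therefore the same for all $p$.

\paragraph{Related Work.}
We know of no earlier published superpolynomial lower bound for Algorithm~\ref{alg:sampler}. Recursive worst cases for the simplex method go back to Klee and Minty \cite{km} and, for networks, to Zadeh \cite{zadeh}. Both use numbers of exponential magnitude. Cunningham \cite{cunningham} showed that two anticycling methods for the network simplex method admit exponentially long sequences of degenerate pivots. Friedmann, Hansen, and Zwick \cite{fhz,fhz2} proved subexponential lower bounds for rules that randomize the entering variable. In Algorithm~\ref{alg:sampler} it is the exiting variable and the starting basis that are random. In the other direction, Kukharenko and Sanit\`a \cite{ks} and Black, Kafer, and Sanit\`a \cite{bks} showed that linearly many degenerate pivots suffice to leave a nonoptimal vertex when the pivots are guided by a suitable improving direction.

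We take the description of bases by rooted forests from \cite{yang,ylb}. The passage between cuts and closed sets is due to Picard \cite{picard}. The forest game of Section~\ref{sec:structure} is a randomized, budget-restricted relative of the tree algorithm of Lerchs and Grossmann \cite{lg}; see also Hochbaum \cite{hochbaum}.

\paragraph{Terminology and Notation.}
An edge $uv$ has \emph{tail} $u$ and \emph{head} $v$. The edges leaving and entering a set $S$ form $\delta^+(S)$ and $\delta^-(S)$. For a vector $f$ we write $f(S)=\sum_{i\in S}f_i$. Forests ignore edge directions. In a rooted forest, the \emph{subtree headed by} $v$, denoted $T_v$, consists of $v$ and all its descendants. The word subtree always has this meaning.

\paragraph{Outline of Contributions.}
Section~\ref{sec:structure} computes the reduced costs and introduces a game on rooted forests. Section~\ref{sec:game} constructs a network on which this game lasts exponentially long. Section~\ref{sec:instance} builds an instance of \eqref{eq:problem} that leads the sampler from its random starting basis into the game, and proves Theorem~\ref{thm:main}.

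\section{Structure of Degenerate Pivots}\label{sec:structure}

In this section we consider an up call in which every vertex has value $0$. We assume that $\Delta-H(x)=\sigma$ and that raising a set $T$ changes $H$ by $\sigma h(T)$, where $h_v\in\mathbb Z$ is the \emph{load} of $v$. We specify costs through the \emph{masses}
\[
m_v:=\alpha(\delta^+(v))-\alpha(\delta^-(v))-c_v .
\]
Raising $T$ then changes $J$ by
\begin{equation}\label{eq:change}
2\alpha(\delta^+(T))-m(T).
\end{equation}

\subsection{Bases and Reduced Costs}

The linear program has variables $\xi_v$ of cost $c_v$. Each edge has two variables $a_{uv},a_{vu}\ge0$ of cost $\alpha_{uv}$, subject to $\xi_u-\xi_v=a_{uv}-a_{vu}$. A call stays at the origin until it returns, so upper bounds on the variables play no role.

A basis is described by a rooted spanning forest and an orientation of the remaining edges \cite{yang}, \cite[Section 3.2]{ylb}. The roots are the vertices with $\xi_v$ nonbasic. Both variables of a forest edge are nonbasic, and every other edge has exactly one basic variable. We call such an edge an \emph{arc from $u$ to $v$} if $a_{vu}$ is basic. The arc is \emph{standard} if $uv\in\Ecal$ and \emph{reversed} otherwise. Put
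\[
\mu(T):=m(T)+2\alpha(\text{reversed arcs leaving }T)-2\alpha(\text{reversed arcs entering }T).
\]
This function is additive over the vertices of $T$.

Each vertex $v$ has an \emph{up variable}, whose entry raises $T_v$. If $v$ is not a root, it also has a \emph{down variable}, whose entry lowers $T_v$. The nonbasic variable of an arc has positive reduced cost and never enters. The \emph{gain} of a variable is the negative of its reduced cost.

\begin{lemma}\label{lem:gains}
Let $e$ be the edge from $v$ to its parent, if there is one. The gains are as follows.
\begin{center}
\begin{tabular}{lcc}
\toprule
& up variable & down variable\\
\midrule
$v$ is a root & $\mu(T_v)$ & \\
$v$ is the head of $e$ & $\mu(T_v)$ & $-\mu(T_v)-2\alpha_e$\\
$v$ is the tail of $e$ & $\mu(T_v)-2\alpha_e$ & $-\mu(T_v)$\\
\bottomrule
\end{tabular}
\end{center}
The up variable is blocked exactly by the arcs leaving $T_v$. A degenerate pivot on it turns $e$ into an arc entering $v$ and hangs $T_v$ from the chosen arc, which becomes a forest edge. Pivots on down variables are always degenerate.
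\end{lemma}

\begin{proof}
On an arc from $u$ to $w$ the basic variable equals $a_{uw}+\xi_w-\xi_u$. Raising $T_v$ therefore decreases the basic variables of the leaving arcs and increases those of the entering arcs. Apart from the cost $\alpha_e$ of an entering edge variable, the objective changes at the rate
\[
c(T_v)-\alpha(\text{arcs leaving }T_v)+\alpha(\text{arcs entering }T_v).
\]
Substitute $c(T_v)=\alpha(\delta^+(T_v))-\alpha(\delta^-(T_v))-m(T_v)$. The standard arcs cancel, and in the three cases the rate is $-\mu(T_v)$, $-\mu(T_v)-\alpha_e$, and $-\mu(T_v)+\alpha_e$. Lowering $T_v$ negates the rate and is blocked by $\xi_v\ge0$. The table follows.
\end{proof}

An up variable passes the budget test if and only if $h(T_v)\le1$. We then call it \emph{eligible}. For integral $c$ and $\alpha$ we set
\begin{equation}\label{eq:sigma}
B:=2\bigl(\|c\|_1+\|\alpha\|_1\bigr),\qquad \sigma:=1/\lceil1+2pB\rceil .
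\end{equation}

\begin{lemma}\label{lem:select}
Suppose some eligible up variable has a positive gain that exceeds the gain of every down variable. Then the sampler selects an eligible up variable of largest gain.
\end{lemma}

\begin{proof}
Gains are integers of absolute value at most $B/2$, and $(1+\sigma)^p\le e^{1/(2B)}<1+1/B$. Let $\gamma$ be the largest gain of an eligible up variable. Its weighted gain is at least $\gamma/(1+\sigma)^p>\gamma-1$. Every variable with a smaller gain has weighted gain at most $\gamma-1$.
\end{proof}

\subsection{The Forest Game}

Suppose that no arc is reversed, the masses are nonnegative, and the edge weights are much larger than the masses. By Lemma~\ref{lem:gains}, only the up variables of roots and heads can then have positive gain. This suggests the following process.

\begin{definition}
A \emph{network} is a directed graph whose edges all go from \emph{sources} to \emph{sinks}, with an integer load and a nonnegative mass on each node. In a rooted spanning forest, a \emph{candidate} is a subtree $T_v$ such that $v$ is a root or a sink, $h(T_v)\le1$, and $m(T_v)>0$.

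The \emph{forest game} starts with every node an isolated root. A step selects a candidate $S$ of largest mass, cuts it from its parent if it has one, and hangs it from a uniformly random edge of $\delta^+(S)$. The game stops when there is no candidate or no such edge.
\end{definition}

\section{A Network with Exponentially Long Games}\label{sec:game}

\subsection{Construction}

Let $K\ge2$, and let $N$ be at least a sufficiently large absolute constant $N_0$. The network $\Ncal=\Ncal(K,N)$ has levels $0,\dots,K$, and $U_j$ denotes the union of levels $0,\dots,j$. Level $0$ is a single sink, the \emph{core}, of load $2$. Each level $j\ge1$ consists of the nodes in Table~\ref{tab:level}. The \emph{ports} of $U_j$ are the two terminals of level $j$. The only port of $U_0$ is the core.

\begin{table}[h]
\centering
\begin{tabular}{lllr}
\toprule
Node & Number & Edges to & Load\\
\midrule
terminal (sink) & $2$ & & $4N$\\
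balloon $g_j$ (sink) & $1$ & & $-(2N-6)$\\
key & $N$ & both terminals, all ports of $U_{j-1}$ & $-2$\\
lifter & $600N$ per terminal & its terminal, $g_j$ & $0$\\
starter & $1$ per terminal & its terminal & $-(2N+3)$\\
\bottomrule
\end{tabular}
\caption{The nodes of level $j\ge1$.}\label{tab:level}
\end{table}

The loads in each level $j\ge1$ sum to zero, so $h(U_j)=2$ for all $j$. The keys will carry $U_{j-1}$. The lifters will fetch the balloon, which releases enough budget for many keys to move in succession. The starters keep the level inactive until it has been assembled.

The sources receive the distinct masses $8N+1,8N+2,\dots$. We assign them so that lower levels are heavier and the two starters are the lightest sources of their level. Let $\tau$ be one more than the total mass of the sources. Each port of $U_j$ has mass $\tau_j:=(K+1-j)\tau$, and balloons have mass $0$. In particular, a set made of one terminal of level $j$, balloons, and sources has mass less than $\tau_{j-1}$.

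\begin{theorem}\label{thm:game}
The forest game on $\Ncal(K,N)$ makes at least $2^{K-2}$ steps with probability at least $\frac34\bigl(1-2^{-\Omega(N)}\bigr)^K$.
\end{theorem}

To prove Theorem~\ref{thm:game}, we first identify a family of configurations that the game preserves under every outcome of its random choices.

\subsection{Frames and Sweeps}

\begin{definition}
The one-node tree on $U_0$ is \emph{settled at} the core. For $j\ge1$, a \emph{frame} of $U_j$ is a forest on $U_j$ with two trees, called \emph{sides}, each containing one terminal of level $j$. We require the following of level $j$.
\begin{enumerate}
\item Each starter and each lifter is joined to its terminal, and each key is joined to exactly one of the two terminals.
\item The balloon is joined to exactly one lifter.
\item The forest restricted to $U_{j-1}$ is a tree settled at some port. Exactly one forest edge joins this tree to a key, called the \emph{holder}.
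\end{enumerate}
The frame is \emph{tight} if the edge in item 3 ends at the port where $U_{j-1}$ is settled.

A spanning tree of $U_j$ is \emph{settled at} the terminal $t$ if it consists of a tight frame whose sides both have load $1$, together with a \emph{bridge}. The bridge is an edge whose head lies in the side of $t$ and whose tail is a key, other than the holder, in the other side.
\end{definition}

A side $S$ that contains $\nu$ keys of level $j$ has load
\begin{equation}\label{eq:load}
h(S)=2N-3-2\nu-(2N-6)\,[g_j\in S]+2\,[U_{j-1}\subseteq S],
\end{equation}
where brackets denote indicators. Thus the loads of the two sides are odd and sum to $2$, and a side of load at most $1$ contains a key of level $j$.

\begin{lemma}\label{lem:rest}
Root a settled tree at the port where it is settled. Then every balloon is a leaf, and every other sink heads a subtree of load at least $2$. In particular, the tree contains no candidate.
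\end{lemma}

\begin{proof}
We use induction on $j$, the case $j=0$ being clear. The root heads $U_j$, which has load $2$, and $g_j$ is a leaf. Let $S'$ be the side that does not contain the root, and let $y$ be the tail of the bridge. Since $y$ is not the holder, the terminal of $S'$ heads $S'\setminus\{y\}$, which has load $3$.

The path from the root enters $U_{j-1}$ through the holder, hence at the port where $U_{j-1}$ is settled. The subtrees headed in $U_{j-1}$ are therefore those covered by the induction hypothesis, except that $S'$ may be attached at a port. This adds $1$ to some loads and leaves the balloons as leaves.
\end{proof}

We say that the game is in a \emph{sweep position of level $j$ with top $t$} if it has just selected and cut off a side $S$ of a frame of $U_j$, and the following conditions hold.
\begin{enumerate}
\item[(P1)] We have $h(S)\le1$, and the frame is tight unless $U_{j-1}\subseteq S$.
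\item[(P2)] The other side is a subtree headed by its terminal $t$.
\item[(P3)] Once $S$ is attached to the other side, every candidate not contained in $U_j$ has mass less than $\tau_j$.
\end{enumerate}
Condition (P3) does not depend on where $S$ is attached. Sweep positions arise when a settled tree hangs from the wrong port.

\begin{lemma}\label{lem:start}
Let $j\ge1$. Suppose $U_j$ is a subtree headed by a terminal $t$ and is settled at the other terminal $t'$. Suppose also that every candidate not contained in $U_j$ has mass less than $\tau_j$. Then the game selects the side of $t'$ and reaches a sweep position with top $t$.
\end{lemma}

\begin{proof}
Let $yu$ be the bridge. The key $y$ is a child of $t$, and the sink $u$ heads the side $S$ of $t'$. This side has load $1$ and mass at least $\tau_j$. The other sinks of $S$ head lighter subtrees, because $u$ has positive mass. No sink in the side of $t$ heads a candidate: $t$ heads $U_j$, the balloon is a leaf, and Lemma~\ref{lem:rest} applies to $U_{j-1}$ if it lies in that side.
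\end{proof}

\begin{lemma}\label{lem:sweep}
From a sweep position of level $j$ with top $t$, the game makes finitely many steps, all inside $U_j$, and reaches a tree on $U_j$ settled at $t$. We call these steps a \emph{sweep}. During the sweep, the frame evolves by repeatedly drawing a uniform edge of $\delta^+(S)$, with the following effects.
\begin{enumerate}
\item[(a)] Lifter to balloon: the balloon moves into $S$.
\item[(b)] Holder to $t$: the holder and $U_{j-1}$ move out of $S$.
\item[(c)] Another key to $t$: the key moves out of $S$ if $h(S)\le-1$, and the sweep ends if $h(S)=1$.
\item[(d)] Key to a port of $U_{j-1}$: the key becomes the holder and $U_{j-1}$ moves into $S$ if $h(S)\le-1$, and the sweep ends if $h(S)=1$.
\end{enumerate}
Each move of type (d) through a port where $U_{j-1}$ is not settled causes one sweep of level $j-1$, which begins as in Lemma~\ref{lem:start} and takes place within the sweep of level $j$.
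\end{lemma}

\begin{proof}
We use induction on $j$. No edge leaves $U_j$, so the four cases cover $\delta^+(S)$. This set is nonempty because $S$ contains a key. Let $t'$ be the terminal of $S$. Every set selected below has mass at least $\tau_j$, so by (P3) we need only compare subtrees headed by sinks of $U_j$. Neither $t$ nor a balloon that is a leaf heads a candidate.

In case (a), the balloon heads $S\cup\{g_j\}$, which is a candidate. The sinks of $S$ head subtrees that omit the lifter and are lighter. If $U_{j-1}$ is in the other side, it contains no candidate by (P1) and Lemma~\ref{lem:rest}. Hence $S\cup\{g_j\}$ is selected, and we are again in a sweep position.

In case (d), the set $U_{j-1}$ was in the other side, so the frame is tight. The port joined to the holder now heads $S\cup U_{j-1}$, which has load $h(S)+2$. If $h(S)\le-1$, this is the heaviest candidate. Selecting it cuts the edge of the old holder and gives a sweep position. If $h(S)=1$, the new edge is a bridge and $U_j$ is settled at $t$.

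In cases (b) and (c), let $y$ be the key. It becomes a child of $t$, and $t'$ becomes a child of $y$. The subtree $S^-$ headed by $t'$ satisfies
\[
\begin{aligned}
S^-&=S\setminus(\{y\}\cup U_{j-1}), & h(S^-)&=h(S) &&\text{in case (b)},\\
S^-&=S\setminus\{y\}, & h(S^-)&=h(S)+2 &&\text{in case (c)}.
\end{aligned}
\]
If $S^-$ is a candidate and contains $U_{j-1}$, it is the heaviest candidate, and selecting it gives a sweep position.

Otherwise, $U_{j-1}$ is a subtree hanging from the holder, and every candidate not contained in it has mass less than $\tau_{j-1}$. If $U_{j-1}$ is not settled at the port from which it hangs, then Lemma~\ref{lem:start} and the induction hypothesis show that one sweep of level $j-1$ settles it there. After that it contains no candidate. If $h(S^-)\le1$, the game next selects $S^-$ and reaches a sweep position with a tight frame. If $h(S^-)>1$, we are in case (c) with $h(S)=1$. The new edge is then a bridge, and $U_j$ is settled at $t$.

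Keys never return to $S$, case (a) occurs at most once, and a key leaves between any two moves of type (d). The sweep is therefore finite. After a move of type (d), the tree on $U_{j-1}$ stays unchanged until the holder leaves or case (c) occurs with $h(S)=1$. The previous paragraph applies at that moment, which proves the last assertion.
\end{proof}

\subsection{Counting Sweeps}

Call a sweep \emph{ready} if it begins as in Lemma~\ref{lem:start} and the balloon is initially outside $S$. The balloon never leaves $S$ during a sweep, and consecutive sweeps of a level move opposite sides. Hence, of any two consecutive sweeps of a level that begin as in Lemma~\ref{lem:start}, at least one is ready.

\begin{lemma}\label{lem:productive}
Let $j\ge2$. Conditionally on the history before it, a ready sweep of level $j$ causes at least six sweeps of level $j-1$ with probability at least $0.99$.
\end{lemma}

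\begin{proof}
Initially $h(S)=1$ and $g_j\notin S$, so $S$ has at least $N-2$ keys by \eqref{eq:load}. There are $600N$ edges from $S$ to the balloon and at most $3N$ other edges leaving $S$. The first draw is thus of type (a) with probability at least $1-1/200$. Suppose that it is. From then on $h(S)\le5-2\nu$, so the sweep cannot end while $\nu\ge3$. In particular, the number of keys drops to each of the values $N-3,\dots,3$.

For such a value $\nu$, let $A_\nu$ be the event that $U_{j-1}$ is outside $S$ just after the drop to $\nu$ and that the next draw of this sweep leads to the port where $U_{j-1}$ is not settled. Each $A_\nu$ causes a separate sweep of level $j-1$.

Condition on the history before the draw that produces the drop to $\nu$, and on the fact that this draw leads to $t$. This information determines the events $A_{\nu'}$ with $\nu'>\nu$, and it leaves the departing key uniform among $\nu+1$ keys. If $U_{j-1}$ is outside $S$, it stays outside. If it is inside, it leaves with probability $1/(\nu+1)$. Once it is outside, exactly $3\nu$ edges leave $S$, and $\nu$ of them lead to the required port. So $A_\nu$ has conditional probability at least $1/(3\nu+3)$.

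The number of events $A_\nu$ that occur therefore dominates a sum of independent Bernoulli variables with mean $\sum_{\nu=3}^{N-3}1/(3\nu+3)$. This mean tends to infinity with $N$. For $N\ge N_0$, the sum is at least six with probability at least $1-1/200$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:game}]
We first show that the levels are assembled one at a time. Suppose $U_{j-1}$ is a tree rooted at the port where it is settled, and all other nodes are isolated roots. This holds initially for $j=1$. The candidates are the isolated sources, so those of level $j$ are selected first, in order of mass. Call this \emph{stage $j$}. Until its starter arrives, the tree of a terminal of level $j$ has load at least $4N-2N-(2N-6)=6$ and is not a candidate.

A selected lifter $\ell$ joins either its terminal or $g_j$. In the second case, $\{\ell,g_j\}$ is the heaviest candidate, and its only leaving edge joins $\ell$ to its terminal.

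A selected key $y$ joins either a terminal of level $j$ or a port of $U_{j-1}$. In the second case, $\{y\}\cup U_{j-1}$ has load $0$ and is the heaviest candidate, and the next step joins $y$ to a terminal. If $U_{j-1}$ then hangs from a port where it is not settled, one sweep of level $j-1$ follows by Lemmas~\ref{lem:start} and~\ref{lem:sweep}.

Say that the stage \emph{succeeds} if some lifter chooses the balloon and some key chooses a port of $U_{j-1}$. It fails with probability at most $2^{-1200N}+(2/3)^N$. If it succeeds, then after the keys and lifters have been placed we have a tight frame that lacks only its two starters.

The heavier starter now completes one side. If that side has load at most $1$, it is selected and a sweep follows. The missing starter does not affect this sweep: it has mass less than $\tau$, and its absence only increases the load of the tree of the top terminal. It is attached afterward. If the completed side has load at least $3$, the second starter is attached first. The other side then has load at most $-1$ and begins a sweep. In both cases $U_j$ ends as a tree rooted at the port where it is settled.

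Now condition on the success of stages $1,\dots,K-1$. Let $Z_j$ count the ready sweeps of level $j$ that occur while the keys of level $K$ are being placed. Each of these $N$ keys causes a sweep of level $K-1$ with conditional probability $1/4$. Since two such sweeps include a ready one, $Z_{K-1}\ge1$ with probability at least $0.99$.

Let $2\le j\le K-1$ and let $z$ be a positive integer. Six consecutive sweeps include three ready ones. So if $Z_j\ge z$ and $Z_{j-1}<2z$, then more than $z/3$ of the first $z$ ready sweeps of level $j$ counted by $Z_j$ cause fewer than six sweeps. By Lemma~\ref{lem:productive} and Chebyshev's inequality,
\[
\Pr[Z_j\ge z,\ Z_{j-1}<2z]\le\Pr[\mathrm{Bin}(z,0.01)>z/3]\le\frac1{10z}.
\]
Apply this with $z=2^{K-1-j}$ and sum over $j$. We obtain $Z_1\ge2^{K-2}$ with probability at least $0.99-0.2>3/4$.
\end{proof}

\section{Realizing the Game in a Total Variation Problem}\label{sec:instance}

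Running the sampler directly on $\Ncal$ would not produce the game, because the starting basis reverses about half of the edges. We therefore replace each node with a gadget. The gadgets make the sampler first repair the orientation, one vertex at a time, and only afterward attach the vertices of negative load.

\subsection{The Gadgets}

Put $L:=4N-1$. Replace each node $v$ of $\Ncal$ with a \emph{cluster} consisting of a \emph{center} and $L$ \emph{ballast} vertices. Unless $v$ is a terminal, the cluster also contains one \emph{charge}. If $v$ is a sink, we add a \emph{scaffold} consisting of $L$ \emph{props} and one \emph{anchor}. The scaffold is not part of the cluster. Table~\ref{tab:edges} lists the edges. Call the resulting graph $\Gcal_0=(\Vcal_0,\Ecal_0)$.

\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
Edge & Weight\\
\midrule
each ballast vertex of a source $\to$ its center & $W^4$\\
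center of $u\to$ center of $v$, for each edge $uv$ of $\Ncal$ & $W^3$\\
anchor $\to$ each of its props & $W^2$\\
each ballast vertex or prop of a sink $\to$ its center & $W$\\
each ballast vertex $\to$ the charge of its cluster & $1$\\
\bottomrule
\end{tabular}
\caption{The edges of $\Gcal_0$.}\label{tab:edges}
\end{table}

The charge of $v$ has load $h_v-4N$, which is negative because $h_v\le2$ when $v$ is not a terminal. Every other vertex has load $1$. Each cluster then has the load of its node.

Let $|\Ncal|$ be the number of nodes of $\Ncal$, and put $M:=2(m(\Ncal)+|\Ncal|)+4L+8$. Ballast vertices have mass $M$, props and anchors have mass $-M$, and charges have mass $-1$. The mass of each center is chosen so that its cluster has the mass of its node. Finally, put
\[
W:=10\Bigl(\sum_{u\in\Vcal_0}|m_u|+2|\Ecal_0|\Bigr).
\]
The masses and weights determine $c$, and \eqref{eq:sigma} determines $B$ and $\sigma$. The graph has $\Theta(KN^2)$ vertices and edges and maximum degree $O(N)$. All numbers are bounded by a polynomial in $|\Vcal_0|$.

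\subsection{The Random Starting Basis}

\begin{prop}\label{prop:simulate}
Run the sampler on $\Gcal_0$ in the setting of Section~\ref{sec:structure}. With probability at least $(1-2^{-\Omega(N)})^{K+1}$, it reaches a basis from which its pivots reproduce the forest game on $\Ncal$, step for step.
\end{prop}

Give each prop and each ballast vertex an independent fair coin. The sampler uses this coin the first time the vertex is selected alone with two leaving arcs. A prop is \emph{lucky} if its anchor edge starts reversed and its coin prefers the center. A ballast vertex is \emph{lucky} if its edge to the charge starts standard and its coin prefers the charge. These events are independent, and each has probability $1/4$.

We assume from now on that every scaffold has a lucky prop and that every cluster with a charge has two lucky ballast vertices. Each level has $O(N)$ nodes, so this holds with the probability stated in the proposition. Two lemmas describe the pivots that precede the game.

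\begin{lemma}\label{lem:orient}
After finitely many degenerate pivots, only edges of weight $1$ can be reversed. At that time the charges are isolated roots, the child endpoint of every forest edge is its head, and no edge of weight $W^3$ is in the forest.
\end{lemma}

\begin{proof}
The pivots fall into four rounds, for $\omega=W^4,W^3,W^2,W$ in this order. At the start of round $\omega$, no arc of weight greater than $\omega$ is reversed, and every forest edge has weight greater than $\omega$ and has its head as child. This holds trivially for the first round.

Let $X$ be the set of heads of the edges of weight $\omega$. In the four rounds, $X$ consists of the source centers, the sink centers, the props, and the sink centers. It is an independent set, it has no charge as a member or neighbor, and all edges with tail in $X$ have weight less than $\omega$. In particular, no vertex of $X$ has a child at the start of the round. Call a vertex of $X$ \emph{active} if a reversed arc of weight $\omega$ leaves it.

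We claim that while an active vertex exists, the sampler selects the up variable of an active vertex, and the following invariant is preserved:
\begin{itemize}
\item charges are isolated, and vertices of $X$ have no children;
\item no arc of weight greater than $\omega$ is reversed;
\item every forest edge either has weight at least $\omega$ and its head as child, or is the parent edge of an active vertex.
\end{itemize}

The masses and the edges of weight less than $\omega$ together contribute at most $\omega/10$ in absolute value to any gain. An active vertex therefore has an eligible up variable of gain greater than $\omega$. A subtree that contains an active vertex and another vertex has load at least $2$. A subtree without an active vertex has up gain at most $\omega/10$.

All down gains are negative. For an active vertex this holds because $\mu>0$. For a parent edge of weight greater than $\omega$, the term $-2\alpha_e\le-2W\omega$ dominates. For a parent edge of weight $\omega$, the subtree is a single vertex of $X$, and $\mu\ge-\omega/10$.

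By Lemma~\ref{lem:select}, an active vertex $u$ is selected. Its parent edge, if any, becomes an arc entering $u$, which is standard if its weight is at least $\omega$. The new parent edge is either a reversed arc of weight $\omega$, of which $u$ is the head, or a lighter arc, in which case $u$ stays active. This proves the claim. Each pivot reduces the number of arcs leaving $X$, so the round ends. The condition for the next round then holds.

It remains to remove the edges of weight $W^3$ from the forest. A lucky prop is active at the start of round $W^2$. If its edge to the center is standard at that time, the prop chooses that edge first, stays active, and is cut off again, which reverses the edge. If the edge is already reversed, it stays so. Hence every sink center is active at the start of round $W$, and it ends that round hanging from an edge of weight $W$.
\end{proof}

Call a ballast vertex \emph{tied} if its edge to the center is in the forest, and \emph{loose} otherwise. After Lemma~\ref{lem:orient}, each cluster has at most one tied ballast vertex, which is then the parent of the center.

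\begin{lemma}\label{lem:assemble}
Almost surely, after finitely many further degenerate pivots, all ballast vertices are tied and each charge is a leaf below a ballast vertex. These pivots change neither the ancestors of any center nor the status of any edge outside the clusters.
\end{lemma}

\begin{proof}
We claim that while a loose ballast vertex exists, the sampler selects an up variable whose subtree consists of one or more loose ballast vertices of one cluster and possibly its charge. Such a pivot removes at most an edge of weight $1$ from the forest, and it adds an edge inside the cluster. It therefore preserves the ancestors of the centers. It also preserves the facts that only edges of weight $1$ are reversed and that every tree lies within one cluster and its scaffold. In particular, $|\mu(T)-m(T)|\le2L$ for every subtree $T$.

A loose ballast vertex heads a subtree of the claimed form. This subtree is a singleton or contains the charge, so its load is at most $1$. Its up gain is at least $M-2L-3>M/2$.

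All variables not of the claimed form have gain less than $M/2$. A subtree containing the center of $v$ has mass at most $m_v+1$. A subtree without ballast has negative mass or contains a center. Both gains of a ballast vertex that is a child of its center are negative. The remaining down gains are at most $2L+1$. The claim now follows from Lemma~\ref{lem:select}.

Each selected set has an arc to the center. Each pivot is therefore degenerate and ties a ballast vertex with probability at least $1/|\Ecal_0|$. Hence almost surely all ballast vertices become tied.

A cluster with a charge has a lucky ballast vertex that is initially loose. This vertex attaches to the charge unless another one has done so first. Afterward, the charge $q$ could become isolated only if it were a root with a single child $b$ and $\{b\}$ were selected. But $\{q,b\}$ is then eligible and has gain $\mu(\{b\})+\mu(\{q\})\ge\mu(\{b\})-1$, whereas $\{b\}$ has gain $\mu(\{b\})-2$. So the charge ends joined to exactly one ballast vertex. It is a leaf because it is not an ancestor of the center.
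\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:simulate}]
After Lemma~\ref{lem:assemble}, the forest spans each cluster. Contracting the clusters and deleting the scaffolds gives the initial position of the game. We check that this correspondence is preserved by each pivot.

A subtree that is a union of clusters has $\mu$ equal to its mass in $\Ncal$, and it has the same load as in $\Ncal$. By Lemma~\ref{lem:gains}, its up gain equals its mass if it is headed in $\Ncal$ by a root or a sink. This includes the case of a sink center hanging from a prop. Otherwise its up gain is negative. Its down gain, if it has one, is negative.

Every other subtree is headed by a charge, a ballast vertex below its center, a center below its ballast vertex, or a scaffold vertex. For a charge, the up gain is at most $2L$ and the down gain is negative. For a ballast vertex, both gains are negative. In the last two cases the mass is at most $m(\Ncal)+1-M$, and again all gains are negative.

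Every candidate of the game has mass greater than $8N>2L$. By Lemma~\ref{lem:select}, the sampler thus selects the union of clusters that corresponds to a heaviest candidate $S$. The arcs leaving this union correspond exactly to the edges of $\delta^+(S)$. The edge that is cut, if any, becomes a standard arc. The pivot is therefore a step of the game, with the same distribution.
\end{proof}

\subsection{Proof of the Main Theorem}

To amplify the probability we use disjoint copies of $\Gcal_0$. The next lemma ensures that a copy in which the construction fails cannot end the call.

\begin{lemma}\label{lem:nomove}
Raising a connected set $T\subseteq\Vcal_0$ with $h(T)\le1$ does not decrease $J$. Consequently, every pivot of the sampler on $\Gcal_0$ is degenerate.
\end{lemma}

\begin{proof}
Suppose that \eqref{eq:change} is negative. Then $m(T)>0$, and no edge of weight at least $W$ leaves $T$. Let $A$ be the set of nodes whose centers lie in $T$. Since $T$ is connected and is not a single charge, every vertex of $T$ lies in the cluster or scaffold of a node of $A$. Moreover, $A$ is connected and $\delta^+(A)=\emptyset$.

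If a ballast vertex of a node of $A$ were missing from $T$, then $m(T)\le m(\Ncal)+|\Ncal|-M<0$. So all of them are present, and $h(T)\ge h(A)$. If $A$ is a single balloon, then $h(T)\le1$ forces its charge into $T$, and $m(T)\le0$. This is a contradiction.

Otherwise, consider a level $j\ge1$ that meets $A$. If $A$ contains a key of this level, it contains both terminals, and the level contributes at least $0$ to $h(A)$. If not, $A$ still contains a terminal of the level, and it contains a starter only together with its terminal. The level then contributes at least $(2N-3)-(2N-6)=3$. The core contributes $2$ if it is present. The lowest level that meets $A$ contains no key of $A$, because $\delta^+(A)=\emptyset$. Hence $h(T)\ge h(A)\ge2$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $K=k+2$ and take $R$ disjoint copies of $\Gcal_0$, with $B$ and $\sigma$ computed for one copy. Let $\mathcal Q$ be the set of all charges. Add $|\mathcal Q|$ isolated vertices, called \emph{decoys}, each with cost $-B$ and load $1$. Let $\hat x$ be the indicator vector of $\mathcal Q$, and set
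\[
\eta_v:=\sigma|h_v|,\qquad \Delta:=\sigma\Bigl(1+|\mathcal Q|+\sum_{q\in\mathcal Q}|h_q|\Bigr).
\]
This budget allows all decoys to be raised and all charges to be lowered.

We claim that each of the first $|\mathcal Q|$ iterations of the heuristic raises one decoy and lowers one charge. In an up call, a decoy at $0$ has weighted gain greater than $B/2$, and no variable of a copy has gain greater than $B/2$. So a decoy is selected, and the pivot is nondegenerate. In a down call, the only movable vertices are the charges and decoys at $1$, and they are pairwise nonadjacent. Lowering a decoy increases $J$, while lowering a charge decreases it by $1$. The call can therefore end only by lowering one charge. It does end, because each degenerate pivot uses up one blocking edge of a charge.

After these iterations, all vertices of the copies are at $0$ and the decoys are fixed at $1$. The remaining budget is $\sigma$, and raising a set $T$ changes $H$ by $\sigma h(T)$. The next up call is thus in the setting of Section~\ref{sec:structure}.

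In this call, a pivot changes only the copy that contains the selected variable, and that variable is the one that would be selected if the copy were run alone. The call therefore interleaves $R$ independent runs on $\Gcal_0$. By Lemma~\ref{lem:nomove} all its pivots are degenerate, so it cannot return until every run has finished. By Theorem~\ref{thm:game} and Proposition~\ref{prop:simulate}, each run makes at least $2^k$ pivots with probability at least
\[
\tfrac34(1-\varepsilon_N)^{k+3},\qquad\text{where }\varepsilon_N=2^{-\Omega(N)}.
\]

For (a), take one copy and a constant $N\ge N_0$ with $\varepsilon_N\le1/4$. Then $n=\Theta(k)$, the degrees are bounded, and the expected number of pivots is at least $(3/4)^{k+4}2^k=\Omega((3/2)^k)$.

For (b), take $N=O(\log k)$ with $N\ge N_0$ and $(k+3)\varepsilon_N\le1/3$. Each run then makes at least $2^k$ pivots with probability at least $1/2$, so all $R$ runs are shorter with probability at most $2^{-R}$. The graph has $O(RKN^2)=O(Rk\log^2k)$ vertices and edges.
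\end{proof}

\begin{remark}
The stall also occurs when an improving move is available. Add one isolated vertex with cost $-1$, load $1$, and $\hat x_v=0$. Raising it is feasible and improving throughout the long call. Every pivot analyzed above has a larger gain, however, so the same lower bounds apply to the time needed to find this move.
\end{remark}

\section{Conclusion}

Random starting bases and random exiting variables do not protect the Graver sampler of \cite{ylb} from exponential stalling. This remains true with binary variables, bounded degrees, and polynomially bounded objective coefficients. A general pivot bound that is polynomial in the size of the graph and the magnitude of the data therefore requires a different pivot rule.

Our instances rely on nonuniform weights and on a budget test that rejects pivots, and for $p>0$ they rely on a small budget scale. We do not know whether exponential stalling occurs on grids with uniform weights, when the budget test never rejects a pivot, or for $p=1$ with unit budget weights. The constants in the construction are also large, so the theorem does not explain the pivot counts reported in the experiments of \cite{ylb}.

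\end{document}
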